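# Differentially Private Learning with All Clipping Thresholds at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private learning bounds each per-sample gradient with a weight function that is fixed before the noise is added. Normalization (Auto-S/NSGD) and per-sample adaptive clipping (DP-PSAC) avoid tuning a clipping threshold, but they retain a fixed gradient scale and a non-vanishing error. We show that the threshold, and the weight function itself, can be chosen after the noise is added. With the weight $\min\{1,C^2/\|g\|^2\}$ and Brownian noise, the noisy gradients for all $C>0$ can be released together, with exactly the noise and privacy of one Gaussian mechanism.

We determine the cost of such a release for every continuous weight function of bounded sensitivity. In high dimension, the best noise factor achievable by any mechanism is a Fourier–Stieltjes norm. Our weight is the only cost-free one that leaves gradients below the threshold unchanged. Constant clipping, Auto-S/NSGD and DP-PSAC each pay $\frac1\pi\ln\ln K+O(1)$ for thresholds in $[1,K]$.

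Finally, we post-process the release into a data-driven weight function. It matches the best linear combination of the released gradients in hindsight, with leading constant one and a dimension-free remainder. Its mean squared error is within a constant factor of optimally tuned clipping on every batch of nonnegative vectors, and it gives non-convex training without a non-vanishing term.

## 1 Introduction

Most models trained with differential privacy (DP) use a variant of DP-SGD (Abadi et al. 2016). Given per-sample gradients $g_1,\dots,g_n\in\mathbb R^d$, one step releases

$$\sum_i w(\|g_i\|/C)\,g_i+\mathcal N(0,\sigma^2C^2I_d),\tag{1}$$

where $w(s)=\min\{1,1/s\}$ and the noise multiplier $\sigma$ determines the privacy level. The threshold $C$ causes two difficulties.

- A small $C$ biases the gradient and a large $C$ adds needless noise. The right value depends on the private data.
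- Trying several values, or estimating a good one first, uses part of the privacy budget.

Bu et al. (2022) and Yang et al. (2022) replace clipping by normalization. Xia et al. (2023) observe that normalization overweights small gradients, which often point away from the batch gradient. They therefore treat the weight function as something to be designed, and propose the non-monotonic weight of DP-PSAC. Their convergence bound still contains a non-vanishing term, and they leave a data-driven weight function to future work.

These methods all commit to a weight function before the release. We ask whether the commitment is necessary, and find that the answer depends on the shape of the weight function. Our contributions are as follows.

- **All thresholds at no cost.** For $w(s)=\min\{1,s^{-2}\}$, the vectors (1) can be released simultaneously for all $C>0$ with the privacy guarantee of a single one (Theorem 1).
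- **The cost of every weight function.** We find the least noise needed to release any set of thresholds. The upper bound and the lower bound, which covers all mechanisms, agree up to a factor $1-1/(d\sigma^2)$ (Theorem 2). This identifies the cost-free weights and shows that the three existing rules are not among them (Corollary 1).
- **A data-driven weight function.** Our algorithm, All-Threshold Clipping (DP-ATC), selects a weight function from the release alone. It satisfies an oracle inequality on every batch, with no distributional assumption (Theorem 3 and Corollary 2). As a consequence, it converges under the assumptions of Xia et al. with no non-vanishing term (Theorem 4).

## 2 Related Work

**Choosing the threshold.** Andrew et al. (2021) privately track a quantile of the gradient norms. Papernot and Steinke (2022) bound the privacy cost of selecting among training runs. For a single sum, Huang, Liang, and Yi (2021) choose a quantile using the bias bound $\sum_i(\|g_i\|-C)_+$, which ignores the directions of the vectors. Joseph and Kulesza (2026) use directions to approach the threshold of least mean squared error (MSE). They report strong experiments and note that their analysis does not prove the selected threshold near-optimal. Corollary 2 gives a constant-factor guarantee against this benchmark on nonnegative data, using a different estimator and no budget for selection.

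**Releasing several thresholds.** The closest work is that of Dong et al. (2024). They split the data into dyadic ranges of magnitude and use parallel composition to obtain all dyadic thresholds in one round. With Gaussian noise and squared thresholds in ratio $1+\theta$, this construction inflates the variance by up to $1+1/\theta$, which diverges as the grid is refined. Our factor is exactly one on the whole continuum.

Our privacy proof is an instance of the Gaussian process mechanism of Hall, Rinaldo, and Wasserman (2013). Brownian noise has been used to release one statistic at several privacy levels (Whitehouse et al. 2022; Andersson et al. 2025). After time inversion, our release can be read as such a noise reduction in which each sample leaves when its own budget is spent, as in Feldman and Zrnic (2021).

**Clipping bias.** The bias of a fixed threshold is studied by Chen, Wu, and Hong (2020) and Koloskova, Hendrikx, and Stich (2023). It can be removed by a threshold chosen from the problem constants (Yang et al. 2022) or by error feedback (Zhang et al. 2024).

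**Tools.** Factorization norms are known to govern private linear queries (Edmonds, Nikolov, and Ullman 2020; Nikolov and Tang 2024). Our reduction to additive noise follows an idea of Bhaskara et al. (2012). The link between factorization and Fourier norms is classical (see Bożejko and Fendler 1984), and we prove the version we need. Our post-processing combines the matrix shrinkage of Efron and Morris (1972) with the selection rule of Lepski (1990). Balle and Wang (2018) apply Stein shrinkage to a Gaussian mechanism with a fixed sensitivity.

## 3 Preliminary

### 3.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A *batch* is a finite multiset $G=\{g_1,\dots,g_n\}\subset\mathbb R^d$ of any size. Its sum is $S$ and its largest norm is $R$. Two batches are adjacent if one is obtained by adding a vector to the other.

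**Definition 1.** A mechanism is *$\sigma$-private* if distinguishing its outputs on adjacent batches is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(1/\sigma,1)$.

This is $(1/\sigma)$-Gaussian DP (Dong, Roth, and Su 2022). It holds when $\mathcal N(0,\sigma^2I)$ is added to a statistic of $\ell_2$ sensitivity at most one. It implies that the Kullback–Leibler divergence between adjacent outputs is at most $1/(2\sigma^2)$.

**Definition 2.** A *rule* is a continuous function $w:(0,\infty)\to\mathbb R$ whose *profile* $\psi(u)=e^uw(e^u)$ satisfies $\sup|\psi|=1$. Its weighted sum at threshold $C$ is

$$S_C^w=\sum_iw(\|g_i\|/C)\,g_i,$$

where zero vectors contribute zero.

The profile describes the size of a weighted gradient as a function of the logarithm of its original norm. The sum $S_C^w$ has sensitivity $C$, so (1) is $\sigma$-private.

### 3.2 Assumptions

Only Section 5.4 needs assumptions. There we minimize $f(x)=\frac1N\sum_{i=1}^Nf_i(x)$, with $D_f=f(x_0)-\inf f<\infty$, under the two conditions of Xia et al.

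**Assumption 1.** For some $L_0>0$, $L_1\ge0$ and all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

**Assumption 2.** For some $\tau_0>0$, $0\le\tau_1<1$ and all $i,x$,
$$\|\nabla f_i(x)-\nabla f(x)\|\le\tau_0+\tau_1\|\nabla f(x)\|.$$

### 3.3 Review: Fixed Weight Functions

Table 1 lists the existing rules, with $r\in(0,1]$ fixed. In Auto-S/NSGD and DP-PSAC, a constant multiplying the output is absorbed by the learning rate. Our $C$ is instead the unit in which input norms are measured, and it cannot be absorbed. Those methods set it to one. For Auto-S/NSGD, varying it amounts to varying $r$.

| Method | $w(s)$ | Unchanged for $s\le1$ | Noise factor for all $C\in[1,K]$ |
|---|---|---|---|
| DP-SGD | $\min\{1,1/s\}$ | Yes | $\frac1\pi\ln\ln K+O(1)$ |
| Auto-S/NSGD | $1/(s+r)$ | No | $\frac1\pi\ln\ln K+O(1)$ |
| DP-PSAC | $1/(s+\frac r{s+r})$ | No | $\frac1\pi\ln\ln K+O(1)$ |
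| DP-ATC | $\min\{1,1/s^2\}$ | Yes | $1$ |

*Table 1: The rules and their costs. The last column is proved in Corollary 1.*

## 4 Motivation

### 4.1 A Fixed Scale Leaves a Bias

Let one third of the losses be $\frac12(x+\tau_0)^2$ and the rest $\frac12(x-\tau_0/2)^2$, so that $f'(x)=x$. Under each existing rule, weighted gradients have magnitude at most one. The update can therefore vanish only where the weighted gradient of the majority has magnitude at most $1/2$. This forces $x=\tau_0/2-O(1)$ as $\tau_0$ grows, however large the dataset is. Removing the error requires a threshold that follows the scale of the gradients.

### 4.2 Large Gradients Should Be Made Small

The weight of DP-PSAC is non-monotonic, but its profile increases, as do the other two. A large gradient therefore has nearly its maximal influence at every much smaller threshold, and these influences accumulate. We make the profile non-monotonic by taking

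$$w_*(s)=\min\{1,s^{-2}\},\qquad \psi_*(u)=e^{-|u|}.$$

We call this *inversion clipping*, since a gradient outside the ball of radius $C$ is replaced by its inversion $C^2g/\|g\|^2$. Write $S_C=S_C^{w_*}$. For a standard Brownian motion $W$ in $\mathbb R^d$, we release

$$Y(C)=S_C+\sigma W(C^2),\qquad C>0.\tag{2}$$

In the time variable $C^2$, a sample $g\ne0$ adds the drift $g/\|g\|^2$ for a duration $\|g\|^2$. The integral of its squared drift is one. Thus every sample uses the same amount of privacy, as in normalization. Yet $Y(C)$ is unbiased for $S$ whenever $C\ge R$, as in clipping.

## 5 All-Threshold Clipping Training

The algorithm evaluates (2) on a grid

$$C_k^2=(1+\theta)^{k-1}C_1^2,\qquad k=1,\dots,m,\qquad 0<\theta\le3.$$

The grid need not be tuned: with $\theta=3$, fewer than 300 points span all positive single-precision numbers. Put $C_0=0$, $\Delta_k=C_k^2-C_{k-1}^2$ and $\lambda=17\sqrt m$. For the algorithm we assume $d\ge65m$. Otherwise, pad the gradients with zeros and replace $d$ by $65m$ in the upper bounds.

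> **Algorithm 1: DP-ATC**
>
> **Input:** $x_0$, step size $\eta$, expected batch size $B$, iterations $T$, noise multiplier $\sigma$, and the grid.
>
> For $t=0,\dots,T-1$:
>
> 1. Include each sample independently with probability $B/N$. Compute the gradients at $x_t$, and clip them to norm $C_m$ to guard against overflow.
> 2. Release $Y_k=Y(C_k)$ for $k=1,\dots,m$, using fresh noise. Set $Y_0=0$.
> 3. Let $X\in\mathbb R^{d\times m}$ have columns $(Y_k-Y_{k-1})/(\sigma\sqrt{\Delta_k})$. Compute $\widehat M=X-(d-m)X(X^\top X)^{-1}$, and from its columns form $P_k=\sigma\sum_{j\le k}\sqrt{\Delta_j}\,\widehat M_j$.
> 4. Let $\hat k$ be the least $k$ such that $\|P_j-P_k\|\le3\lambda\sigma C_j$ for all $j\ge k$. Set $\widehat S=P_{\hat k}$.
> 5. Set $x_{t+1}=x_t-\eta\widehat S/\|\widehat S\|$, with $0/0=0$.

The estimate has the form $\widehat S=\sum_k\hat c_kY_k$. It is therefore a noisy weighted sum with the data-driven weight function

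$$\hat w(s)=\sum_k\hat c_k\min\{1,C_k^2/s^2\}.$$

Steps 2–4 take $O(nd+m^2d)$ operations, since it suffices to accumulate $g_i$ and $g_i/\|g_i\|^2$ within each grid cell. Proofs of the results below are in Appendices A and B.

### 5.1 Privacy Guarantee of DP-ATC

**Theorem 1.** *The entire path (2) is $\sigma$-private, and each $Y(C)$ has law $\mathcal N(S_C,\sigma^2C^2I_d)$. Its restriction to any finite set of thresholds is a fixed linear image of a Gaussian mechanism with noise $\sigma$, applied to a sum of per-sample vectors of norm at most one.*

Hence the subsampling and composition accountants for DP-SGD apply to Algorithm 1 with the same $\sigma$, $B/N$ and $T$. Under replacement adjacency the sensitivity is at most two, again as for DP-SGD.

**Remark 1.** The theorem covers all thresholds at a common iterate. It does not cover separate training runs, which visit different iterates. Algorithm 1 makes its choices within one run.

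### 5.2 The Cost of Every Weight Function

For a finite set $\mathcal C$ of thresholds, define

$$V(w,\mathcal C)=\inf_{\mathcal M}\ \sup_G\ \max_{C\in\mathcal C}\ \frac{\mathbb E\|\mathcal M_C(G)-S_C^w(G)\|^2}{d\sigma^2C^2}.$$

The infimum is over all $\sigma$-private mechanisms $\mathcal M=(\mathcal M_C)_{C\in\mathcal C}$, including biased and non-Gaussian ones. The denominator is the MSE of (1) when only one threshold is released.

Write $\mathcal C=\{e^{v_1},\dots,e^{v_m}\}$. Let $\gamma(w,\mathcal C)$ be the least $\gamma$ for which there are vectors in a real Hilbert space with

$$\psi(u-v_j)=\langle p_u,q_j\rangle,\qquad\|p_u\|\le1,\qquad\|q_j\|\le\gamma\qquad(u\in\mathbb R,\ j\le m).\tag{3}$$

This is the factorization norm $\gamma_2$ of the array $\psi(u-v_j)$. For infinite $\mathcal C$, define $V$ and $\gamma$ as suprema over finite subsets.

If $\psi(u)=\int e^{i\omega u}\mu(d\omega)$ for a finite complex measure $\mu$, the *Fourier–Stieltjes norm* $\|\psi\|_{\rm FS}$ is the total variation of $\mu$. If no such measure exists, it is infinite.

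**Theorem 2.** *Let $d\sigma^2>1$. For every rule $w$ and every nonempty $\mathcal C\subset(0,\infty)$,*

$$\Big(1-\frac1{d\sigma^2}\Big)\gamma(w,\mathcal C)^2\le V(w,\mathcal C)\le\gamma(w,\mathcal C)^2.$$

*Moreover, $\gamma(w,(0,\infty))=\|\psi\|_{\rm FS}$.*

Thus, in high dimension, $\gamma$ is the factor by which the noise must grow. The lower bound uses only the Kullback–Leibler constraint, so it also holds under $\frac1{2\sigma^2}$-concentrated DP. Call a rule *free* if $\|\psi\|_{\rm FS}=1$.

**Corollary 1.**

*(a) A rule with $\psi(u_0)=1$ is free if and only if $\psi(u_0+\cdot)$ is the characteristic function of a probability distribution. Inversion clipping is the only free rule with $w=1$ on $(0,1]$.*

*(b) For DP-SGD, and for Auto-S/NSGD and DP-PSAC with fixed $r$,*
$$\gamma(w,[1,K])=\frac1\pi\ln\ln K+O(1)\qquad(K\to\infty).$$
*In particular, no finite noise factor suffices to release these rules at all thresholds.*

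### 5.3 Oracle Guarantee of DP-ATC

We now apply steps 2–4 to an arbitrary fixed batch. Let $\mathcal Y=\operatorname{span}\{Y_1,\dots,Y_m\}$. An oracle that knows the true sum $S$ and sees the realized noise would output the point of $\mathcal Y$ closest to $S$. When nonzero, this point also has the largest cosine similarity with $S$, which is the criterion Xia et al. use to compare weight functions. Define

$$b_k=\max_{k\le j\le m}\|S_{C_j}-S\|.$$

Note that $b_k=0$ when $C_k\ge R$.

**Theorem 3.** *There is a universal constant $c$ such that, for every batch, with probability at least $1-e^{-3m}$,*

$$\|\widehat S-S\|^2\le\min_{y\in\mathcal Y}\|y-S\|^2+\min_k\big\{4b_k^2+c\,m\,\sigma^2C_k^2\big\}.\tag{4}$$

*The inequality also holds with expectations taken on both sides.*

The remainder is the error of a clipping problem in dimension $m$ rather than $d$. The proof shows that step 3 estimates the projection of every $S_{C_k}$ onto the random subspace $\mathcal Y$ with error $O(\sigma C_k\sqrt m)$, even though $\mathcal Y$ is built from the same noise. Step 4 then selects among these estimates.

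To compare with fixed weight functions, let

$$h(C)=\Big\|\sum_i\min\{1,C/\|g_i\|\}\,g_i-S\Big\|,\qquad h^*(C)=\sup_{C'\ge C}h(C').$$

Constant clipping has MSE $h(C)^2+d\sigma^2C^2$. For a general function $w$, not necessarily a rule, put $S^w=\sum_iw(\|g_i\|)g_i$ and $\Phi_w(t)=t\,w(\sqrt t)$, with $\Phi_w(0)=0$. If $\Phi_w$ is absolutely continuous on $[0,R^2]$, define its *energy*

$$\mathcal E(w)=\int_0^{R^2}\Phi_w'(t)^2\,dt.$$

Otherwise set $\mathcal E(w)=\infty$.

**Corollary 2.**

*(a) For every batch and every $C\in[C_1,C_m]$,*
$$\mathbb E\|\widehat S-S\|^2\le45\,h^*(C)^2+(1+\theta)(d+cm)\sigma^2C^2.$$
*If $\langle g_i,g_j\rangle\ge0$ for all $i,j$, then $h^*=h$. The MSE is then within a universal factor of that of constant clipping with the best threshold in $[C_1,C_m]$.*

*(b) If $R\in[C_1,C_m]$, the MSE is at most $(1+\theta)(d+cm)\sigma^2R^2$. Every $\sigma$-private mechanism, even one that is given $R$, has worst-case MSE at least $(d\sigma^2-1)R^2$ over batches with largest norm $R$.*

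*(c) If the batch has a nonzero vector and all nonzero norms lie in $[C_1,C_m]$, then*
$$\mathbb E\|\widehat S-S\|^2\le\Big(1+\frac{\theta n^2}{4d\sigma^2}\Big)\inf_w\Big\{\|S^w-S\|^2+d\sigma^2\mathcal E(w)\Big\}+4cm\sigma^2R^2.$$

Part (b) gives the sharp minimax constant without knowledge of $R$: fix $\sigma$, let $d\to\infty$ with $\ln(C_m/C_1)=o(d)$, and let $\theta\to0$ slowly.

In part (a), $h^*(C)$ never exceeds the bias bound of Huang, Liang, and Yi. The gain can be large. For about $\sigma\sqrt d\le d$ orthonormal vectors and small $C_1$, our bound is $O(\sigma\sqrt d)$, while the square of their bound is of order $d\sigma^2$ at best.

**Remark 2.** The energy takes the place of the squared sensitivity. For a rule at threshold $C$, a change of variables gives
$$\mathcal E=\frac{C^2}2\int_{-\infty}^{\ln(R/C)}(\psi+\psi')^2\,du.$$
This is at most $C^2$ for inversion clipping and $C^2(1+\frac12\ln_+\frac RC)$ for DP-SGD. Auto-S/NSGD and DP-PSAC satisfy $0\le\psi'\le2\psi$ and $\psi(u)\le\min\{1,e^u/r\}$, so their energy is $O(C^2(1+\ln_+\frac R{rC}))$. Part (c) thus competes with every setting and rescaling of the existing rules, up to a logarithmic factor in their variance. Appendix C gives a batch on which it beats all of them by a power of $d$.

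**Remark 3.** A remainder of order $\sigma^2R^2$ is necessary in part (c). Let $\sigma\ge1$ and $j=\lfloor\sigma\rfloor$. Take $n$ copies of $(jR/n)e_1$, and form a second batch by adding $j$ copies of $-Re_1$. As $n\to\infty$, the infimum in (c) tends to zero on the first batch, and it equals zero on the second. The sums differ by $jR$, but group privacy bounds the total variation distance between the outputs by $0.4$. On one of the two batches, the error is therefore at least $jR/2$ with probability at least $0.3$.

### 5.4 Convergence Guarantee of DP-ATC

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put*

$$\kappa=\frac{1-\tau_1}4,\qquad\nu=\sqrt{\frac{1-B/N}B}+\frac{2\sigma\sqrt{d+cm}}B.$$

*If $C_1\le\tau_0\le\kappa C_m$, $\nu\le\kappa/4$ and $\eta L_1\le\kappa/2$, then Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac4\kappa\Big(\frac{D_f}{\eta T}+\frac{\eta L_0}2+2\nu\tau_0\Big).$$

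**Corollary 3.** *Treat $N$ as public, let $0<\epsilon\le\ln(1/\delta)$, and put $\alpha=\sqrt{d\ln(1/\delta)}/(N\epsilon)$. Take*
$$B=N,\qquad T=\lceil1/\alpha\rceil,\qquad\eta=\sqrt\alpha,\qquad\sigma=\sqrt{8T\ln(1/\delta)}/\epsilon.$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP. If Assumptions 1 and 2 hold, $C_1\le\tau_0\le\kappa C_m$, and $\alpha$ is small enough in terms of $L_1$ and $\tau_1$, then*

$$\mathbb E\min_{t<T}\|\nabla f(x_t)\|=O\left(\frac{D_f+L_0+\tau_0}{1-\tau_1}\sqrt{\frac{\sqrt{d\ln(1/\delta)}}{N\epsilon}}\right).$$

**Remark 4.** This is the rate of Xia et al. without their additive $O(r^{-1/2})$ term. Yang et al. (2022) obtain the same dependence on $\alpha$ with a threshold chosen from $\tau_0$ and $\tau_1$. Here the grid only has to cover the unknown scale.

## 6 Conclusion

The shape of a weight function determines what it costs to postpone the choice of its threshold. The cost is a Fourier–Stieltjes norm, which equals one for inversion clipping and is infinite for the three existing rules. One release then suffices to select a data-driven weight function with an oracle guarantee.

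The results are theoretical, and we have not optimized the constant $c$. The selection rule targets MSE, so our training guarantee needs batches large enough that $\nu\le\kappa/4$. Since the release is linear in the per-sample contributions, one could also average it over many small batches before selecting the weights. Analyzing this with moving iterates, and testing it on deep networks, remain open.

## Appendix A: Prerequisite Lemmas

We use three published facts.

**(F1)** (Bochner's criterion; Rudin 1962, Theorem 1.9.1.) Let $\psi$ be continuous. If
$$\Big|\sum_lc_l\psi(u_l)\Big|\le\gamma\sup_{\omega\in\mathbb R}\Big|\sum_lc_le^{i\omega u_l}\Big|$$
for all finite families $c_l\in\mathbb C$, $u_l\in\mathbb R$, then $\|\psi\|_{\rm FS}\le\gamma$.

**(F2)** (Mathias 1993.) The $k\times k$ triangular matrix of ones $T_k$ has $\gamma_2(T_k)=\frac1\pi\ln k+O(1)$.

**(F3)** (Davidson and Szarek 2001, Theorem II.13.) For a $p\times m$ standard Gaussian matrix with $p\ge m$ and for $x\ge0$, each of the events $s_{\max}>\sqrt p+\sqrt m+x$ and $s_{\min}<\sqrt p-\sqrt m-x$ has probability at most $e^{-x^2/2}$.

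For thresholds $e^{v_1},\dots,e^{v_m}$, put $a(u)=(\psi(u-v_j))_{j\le m}$. An equivalent form of (3) is

$$\gamma(w,\mathcal C)^2=\min\Big\{\max_j\Sigma_{jj}:\ \Sigma\succeq a(u)a(u)^\top\text{ for all }u\Big\}.\tag{5}$$

Given (3), take $\Sigma$ to be the Gram matrix of the $q_j$. Given $\Sigma$, take $q_j=\Sigma^{1/2}e_j$ and $p_u=(\Sigma^{1/2})^+a(u)$. In particular, the vectors in (3) may be taken in $\mathbb R^m$.

**Lemma 1.** *Let $U\subset\mathbb R$ be finite. Suppose a $\sigma$-private mechanism satisfies*
$$\mathbb E\|\mathcal M_C(G)-S_C^w(G)\|^2\le AC^2$$
*for every $C\in\{e^{v_1},\dots,e^{v_m}\}$ and every nonempty batch with all norms in $\{e^u:u\in U\}$. Then there is a positive semidefinite matrix $\Gamma$ with $\max_j\Gamma_{jj}\le A$ and*
$$\Gamma\succeq(d\sigma^2-1)\,a(u)a(u)^\top\qquad(u\in U).$$

*Proof.* We first reduce to additive noise. Let $E(G)\in\mathbb R^{d\times m}$ have columns $(\mathcal M_C(G)-S_C^w(G))/C$, and let $Q=\{\pm d^{-1/2}\}^d$. Form a random batch $G_\ell$ by giving each vector $e^uz$, for $u\in U$ and $z\in Q$, an independent uniform multiplicity in $\{1,\dots,\ell\}$.

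The matrices $E(G_\ell)$ have bounded second moments. Along a subsequence they therefore converge in law to a matrix $Z$, and Fatou's lemma gives $\mathbb E\|Z_j\|^2\le A$ for each column. Put $\Gamma=\mathbb EZ^\top Z$.

Fix $g=e^uz$. The laws of $G_\ell$ and $G_\ell\cup\{g\}$ are at total variation distance $1/\ell$, so $E(G_\ell\cup\{g\})$ has the same limit. For a fixed $G$, subtract $S_C^w(G)$ from the outputs on both $G\cup\{g\}$ and $G$, and divide by $C$. Privacy gives

$$\mathrm{KL}\big(E(G\cup\{g\})+za(u)^\top\,\big\|\,E(G)\big)\le\frac1{2\sigma^2}.$$

The divergence is jointly convex and weakly lower semicontinuous. Averaging over $G_\ell$ and passing to the limit yields

$$\mathrm{KL}\big(Z+za(u)^\top\,\big\|\,Z\big)\le\frac1{2\sigma^2}\qquad(u\in U,\ z\in Q).\tag{6}$$

Now fix $x\in\mathbb R^m$ and $u\in U$, and suppose $\beta=a(u)^\top x\ne0$. Let $z$ be uniform on $Q$ and independent of $Z$, and put $y=Zx+\beta z$. The mutual information $I(z;y)$ is at most the average divergence of the conditional law of $y$ from any fixed law. By (6) and data processing, $I(z;y)\le1/(2\sigma^2)$.

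For real $\rho$, let $F(z,y)=\rho\langle z,y\rangle-\rho^2\|y\|^2/(2d)$. Since $\cosh t\le e^{t^2/2}$, the expectation of $e^F$ under the product of the marginals is at most one. The Donsker–Varadhan inequality gives

$$I(z;y)\ge\mathbb EF=\rho\beta-\frac{\rho^2}{2d}\big(x^\top\Gamma x+\beta^2\big).$$

Optimizing over $\rho$, we obtain
$$\frac{d\beta^2}{2(x^\top\Gamma x+\beta^2)}\le\frac1{2\sigma^2}.$$
Hence $x^\top\Gamma x\ge(d\sigma^2-1)\beta^2$. This also holds when $\beta=0$. ∎

**Lemma 2.** *For a bounded continuous real function $\psi$, the supremum of the factorization norm (3) over finite sets $\{v_j\}$ equals $\|\psi\|_{\rm FS}$.*

*Proof.* Suppose $\psi$ is the transform of $\mu$, with total variation $A>0$, and write $d\mu=\chi\,d|\mu|$ with $|\chi|=1$. Regard $L^2(|\mu|)$ as a real Hilbert space. The functions
$$p_u(\omega)=A^{-1/2}e^{i\omega u},\qquad q_v(\omega)=A^{1/2}e^{i\omega v}\,\overline{\chi(\omega)}$$
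satisfy (3) with $\gamma=A$.

Conversely, suppose the supremum $\gamma$ is finite. Fix finitely many $c_l\in\mathbb C$ and $u_l\in\mathbb R$, and put $H(\omega)=\sum_lc_le^{i\omega u_l}$. The additive group generated by the $u_l$ is isomorphic to some $\mathbb Z^k$. Let $F$ be a cube in this group and $F'=\bigcup_l(F+u_l)$. As the cube grows, $|F'|/|F|\to1$.

Take a factorization (3) for $v\in F$, set $q_v=0$ outside $F$, and extend the inner product bilinearly to complex scalars. With $\tilde q_x=\sum_lc_lq_{x-u_l}$,

$$|F|\sum_lc_l\psi(u_l)=\sum_{v\in F}\sum_lc_l\langle p_{v+u_l},q_v\rangle=\sum_{x\in F'}\langle p_x,\tilde q_x\rangle.$$

We have $\sum_x\tilde q_xe^{i\omega x}=H(\omega)\sum_vq_ve^{i\omega v}$. Average the squared norms of both sides over $\omega\in[-L,L]$ and let $L\to\infty$. This gives
$$\sum_x\|\tilde q_x\|^2\le\|H\|_\infty^2\gamma^2|F|.$$
By Cauchy–Schwarz, $|\sum_lc_l\psi(u_l)|\le\gamma\|H\|_\infty\sqrt{|F'|/|F|}$. Letting the cube grow and applying (F1) finishes the proof. ∎

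**Lemma 3.** *Let $d\ge65m$ and $X=M+Z\in\mathbb R^{d\times m}$, where $M$ is fixed and $Z$ has independent standard Gaussian entries. Let $\Pi$ be the orthogonal projection onto the column space of $X$, and put*
$$\widehat M=X-(d-m)X(X^\top X)^{-1},\qquad\Lambda=\|\widehat M-\Pi M\|.$$
*Then $\Pr[\Lambda>17\sqrt m]\le e^{-3m}$ and $\mathbb E\Lambda^4=O(m^4)$, uniformly in $M$ and $d$.*

*Proof.* Put $p=d-m$. After a fixed rotation, the last $p$ rows of $M$ vanish. Write
$$Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix},\qquad X=\begin{pmatrix}X_1\\Z_2\end{pmatrix},$$
where $Z_1$ is $m\times m$ and $Z_2$ is $p\times m$. Let $H_2=Z_2^\top Z_2$ and $H=X^\top X=X_1^\top X_1+H_2$. Both are invertible almost surely. Since $\Pi=XH^{-1}X^\top$ and $\Pi M=X-\Pi Z$,

$$\widehat M-\Pi M=XH^{-1}(X^\top Z-pI)=XH^{-1/2}\cdot H^{-1/2}\big(X_1^\top Z_1+H_2-pI\big).$$

The matrix $XH^{-1/2}$ has orthonormal columns. Also $\|H^{-1/2}X_1^\top\|\le1$ and $\|H^{-1/2}H_2^{1/2}\|\le1$, because $H$ dominates both $X_1^\top X_1$ and $H_2$. Let $s_j$ be the singular values of $Z_2$, and put $\zeta=\max_j|s_j-\sqrt p|$. Then

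$$\Lambda\le\|Z_1\|+\max_j\Big|s_j-\frac p{s_j}\Big|\le\|Z_1\|+\zeta\Big(1+\frac{\sqrt p}{s_{\min}}\Big).\tag{7}$$

Apply (F3) with $x=3\sqrt m$. Outside an event of probability $3e^{-9m/2}\le e^{-3m}$, we have $\|Z_1\|\le5\sqrt m$ and $\zeta\le4\sqrt m\le\sqrt p/2$. Then (7) gives $\Lambda\le5\sqrt m+12\sqrt m$.

For the moment bound, (F3) gives $\mathbb E\|Z_1\|^4=O(m^2)$ and $\mathbb E\zeta^8=O(m^4)$. Each diagonal entry of $H_2^{-1}$ is the reciprocal of the squared distance from a column of $Z_2$ to the span of the others. It is thus the reciprocal of a $\chi^2_{p-m+1}$ variable, and its fourth moment is at most $(p-m-7)^{-4}\le(2/p)^4$. Since $s_{\min}^{-2}\le\operatorname{tr}H_2^{-1}$, Minkowski's inequality gives $\mathbb E(\sqrt p/s_{\min})^8\le(2m)^4$. Cauchy–Schwarz applied to (7) now yields $\mathbb E\Lambda^4=O(m^4)$. ∎

## Appendix B: Detailed Proofs of the Main Results

### B.1 Proof of Theorem 1

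The marginal laws follow from (2). Take any thresholds $C_1<\dots<C_m$, and define $\Delta_k$ and $Y_k$ as in Section 5. The matrix with columns $(Y_k-Y_{k-1})/\sqrt{\Delta_k}$ determines $(Y_k)$ linearly. It is a sum of per-sample matrices plus independent $\mathcal N(0,\sigma^2)$ entries.

Consider a sample $g$ of norm $s>0$, and let $\ell_k$ be the length of $[C_{k-1}^2,C_k^2]\cap[0,s^2]$. The sample contributes $g\min\{s^2,C_k^2\}/s^2$ to $Y_k$. It therefore contributes $g\ell_k/(s^2\sqrt{\Delta_k})$ to column $k$. The squared Frobenius norm of its contribution is

$$\sum_k\frac{\ell_k^2}{s^2\Delta_k}\le\sum_k\frac{\ell_k}{s^2}\le1.$$

This proves the claim for finitely many thresholds. Every measurable event of the path can be approximated, under two adjacent laws simultaneously, by events involving finitely many thresholds. The testing inequalities of Definition 1 therefore extend to the whole path. ∎

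### B.2 Proof of Theorem 2

It suffices to prove the two inequalities for finite $\mathcal C$. Take a factorization (3) in $\mathbb R^m$ and release

$$\sum_{i:\,g_i\ne0}\frac{g_i}{\|g_i\|}\,p_{\ln\|g_i\|}^\top+\sigma Z,$$

where $Z\in\mathbb R^{d\times m}$ is standard Gaussian. Each summand has Frobenius norm at most one, so the release is $\sigma$-private. For $C=e^{v_j}$, multiplying it by $Cq_j$ gives an unbiased estimate of $S_C^w$ with MSE at most $d\sigma^2C^2\gamma^2$. Thus $V\le\gamma^2$.

For the lower bound, take any $V'>V$ and apply Lemma 1 with $A=d\sigma^2V'$. For every finite $U$, the matrix $\Sigma=\Gamma/(d\sigma^2-1)$ is positive semidefinite, dominates $a(u)a(u)^\top$ for $u\in U$, and satisfies
$$\max_j\Sigma_{jj}\le\frac{V'}{1-1/(d\sigma^2)}.$$
The positive semidefinite matrices with this diagonal bound form a compact set. By the finite intersection property, one of them dominates $a(u)a(u)^\top$ for every $u\in\mathbb R$. Now use (5) and let $V'\downarrow V$.

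The last assertion is Lemma 2. ∎

### B.3 Proof of Corollary 1

(a) Translation preserves $\|\psi\|_{\rm FS}$. A measure with transform $\psi(u_0+\cdot)$ has total mass $\psi(u_0)=1$. Its total variation equals one exactly when it is a probability measure.

If $w=1$ on $(0,1]$, then $\psi(u)=e^u$ for $u\le0$, and we may take $u_0=0$. A real characteristic function is even, so a free rule must have $\psi(u)=e^{-|u|}$. This is indeed a characteristic function, that of the Cauchy distribution.

(b) Let $\psi_0(u)=\min\{1,u_+\}$. For each of the three rules, $\phi=\psi-\psi_0$ is Lipschitz, and both $\phi$ and $\phi'$ decay exponentially at $\pm\infty$. Cauchy–Schwarz and Plancherel's theorem give

$$\|\phi\|_{\rm FS}=\frac1{2\pi}\int|\hat\phi|\le\Big(\frac12\int(\phi^2+\phi'^2)\Big)^{1/2}<\infty.$$

By Lemma 2 and the triangle inequality for $\gamma_2$, replacing $\psi$ by $\psi_0$ changes $\gamma(w,[1,K])$ by a bounded amount. It remains to treat $\psi_0$.

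Put $k=\lfloor\ln K\rfloor+1$. Restricting to $v\in\{0,\dots,k-1\}$ and $u\in\{1,\dots,k\}$ gives a triangular matrix of ones. The factorization norm is therefore at least $\gamma_2(T_k)$. For the upper bound, use

$$\psi_0(u-v)=\int_0^1\mathbf 1\{\lfloor u+x\rfloor>\lfloor v+x\rfloor\}\,dx.$$

For $v\in[0,\ln K]$ and $x\in[0,1)$, the integer $\lfloor v+x\rfloor$ lies in $\{0,\dots,k\}$. For each $x$, the integrand is thus a submatrix of $T_{k+1}$ up to repeated rows and columns and zero columns. Composing a fixed factorization of $T_{k+1}$ with these floor maps, and viewing the resulting vectors as elements of $L^2$ in $x$, gives the upper bound $\gamma_2(T_{k+1})$. Now apply (F2). ∎

### B.4 Proof of Theorem 3

The matrix in step 3 has the form $X=M+Z$ of Lemma 3, and its column space is $\mathcal Y$. Put
$$z_k=\sigma(\sqrt{\Delta_1},\dots,\sqrt{\Delta_k},0,\dots,0)^\top.$$
Then $S_{C_k}=Mz_k$ and $P_k=\widehat Mz_k$. Also $\|z_j\|=\sigma C_j$, and $\|z_j-z_l\|\le\sigma C_j$ for $l\le j$. Hence, for $k\le l\le j$,

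$$\|P_j-\Pi S\|\le b_k+\Lambda\sigma C_j,\qquad\|P_j-P_l\|\le2b_k+\Lambda\sigma C_j.\tag{8}$$

Since $\widehat S\in\mathcal Y$,

$$\|\widehat S-S\|^2=\min_{y\in\mathcal Y}\|y-S\|^2+\|\widehat S-\Pi S\|^2.\tag{9}$$

Fix $k$. The definition of $\hat k$ and (8) give

$$\|\widehat S-\Pi S\|\le\begin{cases}b_k+(3\lambda+\Lambda)\sigma C_k,&\hat k\le k,\\ b_k+\Lambda\sigma C_{\hat k},&\hat k>k.\end{cases}\tag{10}$$

Suppose first that $\Lambda\le\lambda$. If $\hat k>k$, then the index $\hat k-1\ge k$ fails the test in step 4. For some $j\ge\hat k$, therefore,
$$3\lambda\sigma C_j<\|P_j-P_{\hat k-1}\|\le2b_k+\lambda\sigma C_j.$$
It follows that $\lambda\sigma C_{\hat k}\le b_k$. In both cases of (10),

$$\|\widehat S-\Pi S\|^2\le\max\{2b_k,\ b_k+4\lambda\sigma C_k\}^2\le4b_k^2+22\lambda^2\sigma^2C_k^2,$$

where we used $(x+y)^2\le4x^2+\frac43y^2$. Together with (9) and Lemma 3, this proves the probability statement.

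If $\Lambda>\lambda$, then (10) is at most $b_k+4\Lambda\sigma C_m$. Its square is at most $2b_k^2+32\Lambda^2\sigma^2C_m^2$. We have $C_m^2\le4^mC_1^2$, so Lemma 3 and Cauchy–Schwarz give

$$C_m^2\,\mathbb E\big[\Lambda^2\mathbf 1\{\Lambda>\lambda\}\big]=O\big(m^24^me^{-3m/2}\big)C_1^2=O(C_1^2),$$

because $4<e^{3/2}$. Thus $\mathbb E\|\widehat S-\Pi S\|^2\le4b_k^2+cm\sigma^2C_k^2$ for every $k$, with a universal $c$. Taking expectations in (9) completes the proof. ∎

### B.5 Proof of Corollary 2

(a) Direct integration shows that, for $s,C>0$,

$$\Big(s-\frac{C^2}s\Big)_+=2(s-C)_+-\int_C^\infty(s-x)_+\frac{2C^2}{x^3}\,dx.$$

Put $s=\|g_i\|$, multiply by $g_i/\|g_i\|$, and sum over $i$. Since $\int_C^\infty2C^2x^{-3}dx=1$, we get $\|S-S_C\|\le3h^*(C)$.

Choose $k$ with $C^2\le C_k^2\le(1+\theta)C^2$. As $h^*$ is non-increasing, $b_k\le3h^*(C)$. Taking $y=Y_k$ in Theorem 3 gives
$$\mathbb E\|\widehat S-S\|^2\le5b_k^2+(d+cm)\sigma^2C_k^2,$$
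which proves the bound. If all inner products are nonnegative, every term of
$$h(C)^2=\sum_{i,j}\Big(1-\frac C{\|g_i\|}\Big)_+\Big(1-\frac C{\|g_j\|}\Big)_+\langle g_i,g_j\rangle$$
is non-increasing in $C$, so $h^*=h$.

(b) The upper bound is (a) with $C=R$. For the lower bound, apply Lemma 1 to $w_*$ with the single threshold $R$ and $U=\{\ln R\}$. On the batches in that lemma $S_R=S$, and $a(\ln R)=1$. Hence $A\ge d\sigma^2-1$.

(c) Fix $w$ of finite energy. Let $\xi=\Phi_w'$ on $[0,R^2]$ and $\xi=0$ on $(R^2,C_m^2]$. With $s_i=\|g_i\|$ and zero vectors omitted,

$$S^w=\sum_i\frac{g_i}{s_i^2}\int_0^{s_i^2}\xi(t)\,dt.\tag{11}$$

Let $\bar\xi$ equal the average $\xi_k$ of $\xi$ on each cell $(C_{k-1}^2,C_k^2]$, and put $\rho=\|\xi-\bar\xi\|_{L^2}$. Then $\mathcal E(w)=\|\bar\xi\|_{L^2}^2+\rho^2$. The vector $y=\sum_k\xi_k(Y_k-Y_{k-1})$ lies in $\mathcal Y$. Its mean is (11) with $\bar\xi$ in place of $\xi$, and its total variance is $d\sigma^2\|\bar\xi\|_{L^2}^2$.

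The function $\xi-\bar\xi$ integrates to zero on each cell. If $s_i^2$ lies in cell $k\ge2$, then

$$\Big|\int_0^{s_i^2}(\xi-\bar\xi)\Big|=\Big|\int_{C_{k-1}^2}^{C_k^2}\Big(\mathbf 1\{t\le s_i^2\}-\frac12\Big)(\xi-\bar\xi)\,dt\Big|\le\frac{\sqrt{\Delta_k}}2\rho\le\frac{\sqrt\theta\,s_i}2\rho.$$

If $s_i=C_1$, the integral is zero. Therefore $\|\mathbb Ey-S^w\|\le n\sqrt\theta\rho/2$. By Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\|y-S\|^2&\le\Big(\|S^w-S\|+\frac{n\sqrt\theta}2\rho\Big)^2+d\sigma^2\|\bar\xi\|_{L^2}^2\\&\le\Big(1+\frac{\theta n^2}{4d\sigma^2}\Big)\big(\|S^w-S\|^2+d\sigma^2\mathcal E(w)\big).\end{aligned}$$

Apply Theorem 3 with this $y$ and with an index $k$ such that $R\le C_k\le2R$, for which $b_k=0$. ∎

### B.6 Proof of Theorem 4

We follow the usual analysis of normalized steps (see Cutkosky and Mehta 2020). Condition on $x_t$, and put
$$F=\|\nabla f(x_t)\|,\qquad\bar R=\tau_0+(1+\tau_1)F.$$
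Every per-sample gradient has norm at most $\bar R$. After step 1, every norm is at most $C=\min\{\bar R,C_m\}$, which lies in $[C_1,C_m]$.

Let $\bar g$ be the average of all $N$ gradients after clipping to $C_m$, and let $\hat g=\widehat S/B$. The batch sum divided by $B$ has mean $\bar g$ and total variance at most $(1-B/N)C^2/B$. Corollary 2(a) applies to each batch with $h^*(C)=0$. Hence

$$\mathbb E\|\hat g-\bar g\|\le\nu C.$$

Let $v=\hat g/\|\hat g\|$. Whenever $\bar g\ne0$, we have $\big\|v-\bar g/\|\bar g\|\big\|\le2\|\hat g-\bar g\|/\|\bar g\|$.

*Case $\bar R\le C_m$.* Here $\bar g=\nabla f(x_t)$, so
$$\mathbb E\langle\nabla f(x_t),v\rangle\ge F-2\nu\bar R\ge(1-4\nu)F-2\nu\tau_0.$$

*Case $\bar R>C_m$.* Here $(1-\tau_1)\bar R\ge4\tau_0$ and $F>0$. Put $e=\nabla f(x_t)/F$. Assumption 2 gives, for every $i$,
$$\langle\nabla f_i(x_t),e\rangle\ge(1-\tau_1)F-\tau_0=\frac{(1-\tau_1)\bar R-2\tau_0}{1+\tau_1}\ge\kappa\bar R.$$
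Each clipping factor is at least $C_m/\bar R$, so $\langle\bar g,e\rangle\ge\kappa C_m$. Since $\|\bar g\|\le C_m$ and $\kappa>2\nu$,
$$\mathbb E\langle e,v\rangle\ge\frac{(\kappa-2\nu)C_m}{\|\bar g\|}\ge\kappa-2\nu.$$

As $\nu\le\kappa/4$, both cases give $\mathbb E\langle\nabla f(x_t),v\rangle\ge\kappa F/2-2\nu\tau_0$. Integrating Assumption 1 along the step and using $\eta L_1\le\kappa/2$, we obtain

$$\begin{aligned}\mathbb Ef(x_{t+1})&\le f(x_t)-\eta\Big(\frac{\kappa F}2-2\nu\tau_0\Big)+\frac{\eta^2}2(L_0+L_1F)\\&\le f(x_t)-\frac{\eta\kappa}4F+2\eta\nu\tau_0+\frac{\eta^2L_0}2.\end{aligned}$$

Take full expectations, sum over $t<T$, and divide by $\eta\kappa T/4$. ∎

### B.7 Proof of Corollary 3

By Theorem 1 and composition, the algorithm satisfies $\rho$-concentrated DP with
$$\rho=\frac T{2\sigma^2}=\frac{\epsilon^2}{16\ln(1/\delta)}.$$
This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun and Steinke 2016), and the first parameter is at most $\epsilon$. For $\alpha\le1$ we have $\nu=O(\alpha\sqrt T)=O(\sqrt\alpha)$ and $1/(\eta T)\le\sqrt\alpha$. The conditions of Theorem 4 therefore hold for small enough $\alpha$, and substitution gives the bound. ∎

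## Appendix C: An Example Where the Weight Function Must Be Learned

This example isolates the situation observed by Xia et al., in which small gradients point away from the batch gradient. Let $\sigma=1$ and let $d\ge4096$ be a power of 16. The batch contains $d$ copies of $e_2$, $d$ copies of $2e_1$, and $d^{1/4}$ copies of $de_1$. With $A=d^{5/4}\ge4d$,

$$S=(A+2d)e_1+de_2.$$

**The existing rules.** Take DP-SGD, Auto-S/NSGD or DP-PSAC, with any $C$, any $r$ and any fixed positive rescaling of the output. Let $\varphi(s)$ be the norm assigned to a gradient of norm $s$. Since $\psi'\le2\psi$, we have $\varphi(2)\le4\varphi(1)$.

Suppose the root MSE is at most $A/20$. The noise then forces $\sqrt d\,\varphi(d)\le A/20$, and the second coordinate forces $d\varphi(1)\le d+A/20$. The first coordinate of the mean is therefore
$$d\varphi(2)+d^{1/4}\varphi(d)\le4d+A/4.$$
It falls short of $A+2d$ by at least $A/4$, a contradiction. Every such method thus has relative error bounded below by a positive constant.

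**DP-ATC.** Use $\theta=3$, $C_1=1$ and $C_m=d$, so that $m=1+\log_2d$ and $b_m=0$. The vector $Y_2-Y_1$ has variance $3$ in each coordinate and mean $\mu e_1$ with $\mu\ge3d/2$. Multiplying it by $(A+2d)/\mu\le d^{1/4}$ gives an element of $\mathcal Y$ with MSE at most $d^2+3d^{3/2}$. Theorem 3 now yields $\mathbb E\|\widehat S-S\|^2=O(d^2\log d)$. The relative root MSE of DP-ATC is therefore $O(d^{-1/4}\sqrt{\log d})$, which tends to zero.
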